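# Low-Rank Collaborative Bandits under Adaptive Enrollment and Drop-off: The Optimal Exponent of the Matrix Size is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Outreach programs must learn when to call their users while those users keep joining and leaving. We study this problem with $N$ users, $M$ time slots, $T$ calls and a pick-up matrix of rank at most $C$. Every enrolled user is called once a week. A schedule that sees the matrix and the call history decides who enrolls and who drops off for good. Counting parameters suggests a regret of order $\sqrt{(N+M)T}$. We prove that this rate is unattainable: for every $\delta>0$ there is a constant rank at which every algorithm has worst-case regret $\Omega(N^{3/4-\delta}\sqrt T)$ when $N=M$ and $T\ge N^{10}$. We also give an exponential-time algorithm with regret $\tilde O(C^2M^{1/4}\sqrt{(N+M)T})$ for every matrix and every such schedule, without incoherence, conditioning or gap assumptions. Thus $3/4$ is the smallest exponent of $N+M$ in a $\sqrt T$ regret bound valid at every fixed rank.

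## 1 Introduction

A mobile health program helps only those who answer its calls, and different people answer at different times. Collaborative bandits model the pick-up probabilities as a low-rank matrix, so that calls to one user inform the choice of slot for others. Dasgupta et al. [8] apply this model to Kilkari, a maternal health program in India. The population there changes constantly. New beneficiaries enroll at regular intervals, and those with prolonged low listenership are dropped. Who is present therefore depends on what the algorithm has done so far.

A guarantee for such a program should allow this dependence. The analysis in [8] uses the eluder dimension [18], which places no restriction on who arrives when, but it treats only clustered matrices. The guarantees we know for general rank assume a fixed population or independent random arrivals.

This leaves a basic question: how much is low rank worth when the population reacts to the learner? Take $N=M$ and constant rank. Learning each user separately costs regret of order $N\sqrt T$. The matrix has only $O(N)$ parameters, which suggests $N^{1/2}\sqrt T$.

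We show that **the correct exponent, over all fixed ranks, is $3/4$**. In our model each user stays for one interval of weeks, and the schedule may depend on the matrix and on all past slots and outcomes (Section 3). There are two contributions.

- **An algorithm** (Section 4) has regret $\tilde O(C^2M^{1/4}\sqrt{(N+M)T})$ for every matrix of rank at most $C$, however many users are enrolled at once. It is not computationally efficient.
- **A lower bound** (Section 5) shows that at rank $(m+2)^3$ every algorithm has regret $\Omega_m(N^{1/4-3/m}\sqrt{MT})$, provided $N\le M^2$ and $T\ge M^{10}$. It holds on average over a known prior, so it also applies to exact Thompson Sampling.

The lower bound corrupts no outcome. The schedule only chooses who is present, and this suffices to keep the evidence about the best slots inconclusive.

## 2 Related Work

**Collaborative Multi-armed Bandits.** Write $n=N+M$. For $C$ clusters and i.i.d. arrivals, Pal et al. [16] obtain $\tilde O(\sqrt{nT})$ at constant $C$ under incoherence conditions, and Lee et al. [12] obtain $\tilde O(\sqrt{C^3nT})$ without them; see also [14]. For general rank, [12] gives $\tilde O(n^{1/(3C+2)}T^{(3C+1)/(3C+2)})$. Jain and Pal [9] and Baby and Pal [4] study a fixed population served in parallel.

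The closest result is by Jedra et al. [10]. They prove $\tilde O(C^{5/4}n^{3/4}\sqrt T)$ for i.i.d., near-uniform arrivals and incoherent, well-conditioned matrices, and ask whether $\sqrt{\mathrm{poly}(C)nT}$ is possible. We reach their exponent without conditions on the matrix, under adaptive enrollment and drop-off, and show that in this setting it cannot be lowered. Our lower bound does not concern i.i.d. arrivals.

**Departing Users.** Ben-Porat et al. [6] maximize the lifetime reward of users who may leave after a bad recommendation. We keep the usual per-call regret and ask how departures affect what can be learned.

**Techniques.** The lower bound iterates the induced-matching construction of Behrend [5] and Ruzsa and Szemerédi [17]; see also [2]. The anchors in our algorithm follow the fingerprint idea of Kleitman and Winston [11]. We also use Winnow-type updates [13], a PAC-Bayesian change of measure [15], barycentric spanners [3] and determinant doubling [1].

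## 3 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $n=N+M$ and $z_+=\max(z,0)$. The symbol $\preceq$ is the positive semidefinite order, and $\tilde O$ hides powers of $\log(NMT)$. We assume $T\ge3$ and $C\le\min(N,M)$.

**Problem Formulation.** An *instance* consists of a matrix $\Theta\in[0,1]^{N\times M}$ of rank at most $C$ and a *schedule*. Each week proceeds as follows.

1. The schedule announces a nonempty set of enrolled users. It may use $\Theta$ and all past slots and outcomes.
2. The learner chooses one slot $a$ for each enrolled user $u$.
3. Each call returns an independent Bernoulli outcome with mean $\Theta_{ua}$.

A user who leaves never returns. The process ends after at most $T$ calls, at which point all remaining users are regarded as leaving. The learner knows $N,M,C,T$. With $\Theta_u^*=\max_a\Theta_{ua}$, its regret is
$$R(T)=\mathbb E\sum_{\text{calls }(u,a)}(\Theta_u^*-\Theta_{ua}).$$
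Keeping everyone enrolled gives the weekly form of the round-robin setting of [8].

## 4 Proposed Method

Let $d$ be the least integer with $d\ge C+1$ and $2^d>(1+d(C+1)(100dT)^2)^{C+1}$, so that $d=\tilde O(C)$. Put
$$\gamma=\frac1{100d},\quad \kappa=\lceil20\gamma^{-2}\ln T\rceil,\quad J=\lceil d\sqrt M\rceil,\quad L=\lceil\log_2T\rceil,\quad K=4JL .$$

Each user has an *incumbent* slot and a lower bound $\mu_u$ on its mean. Initially the slot is arbitrary and $\mu_u=0$. Incumbents are improved in *sessions*. Sections 4.1–4.3 describe sessions at one scale $\epsilon\in[1/T,1/2]$. Different scales share only the incumbents and their lower bounds.

### 4.1 Probes

A session of user $u$ freezes $\mu=\mu_u$ and measures errors by
$$w(z)=\epsilon+(\mu-z)_+,\qquad \rho(z,z')=\Big|\int_z^{z'}\frac{dx}{w(x)}\Big| .$$
Poor slots thus need only coarse estimates. Since $w\ge\epsilon$ and $w$ is 1-Lipschitz,
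$$\rho(z,z')\le\frac{|z-z'|}{\epsilon},\qquad |z-z'|\le(e^{\rho(z,z')}-1)\,w(z),\qquad \rho(z,z')\le\frac{2|z-z'|}{w(z)}, \tag{1}$$
where the last inequality requires $|z-z'|\le w(z)/2$.

A *probe* calls one slot repeatedly. After $j$ calls, let $\bar y$ be the mean outcome and $r_j=\sqrt{2\ln T/j}$. The probe stops once $r_j\le\gamma w(\bar y)/2$. Its *answer* is $\bar y$ and its *lower bound* is $\bar y-r_j$. It takes at most $\kappa/\epsilon^2$ calls.

Sessions are divided into *periods*, each long enough for one probe per user. Concurrent sessions at the same scale run in lockstep. A session ends early if its user leaves.

### 4.2 Estimating a Row

Let $\mathcal G$ be the set of multiples of $\gamma\epsilon/(2C)$ in $[-1,1]$. Let $\mathcal F$ consist of the products $UV$ with $U\in\mathcal G^{N\times C}$ and $V\in\mathcal G^{C\times M}$, clipped entrywise to $[0,1]$. We maintain a set $\mathcal V\subseteq\mathcal F$ of surviving hypotheses, initially all of $\mathcal F$.

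We also use a finite set $\mathcal E$ of *experts*. Before a pass of Algorithm 1, each expert $e$ supplies for each user a list $\mathcal L_e(u)$ of at most $K$ slots. A session makes two passes. Each pass number and each level $A$ has its own expert weights, initially 1. These weights and $\mathcal V$ persist across sessions.

> **Algorithm 1: Repair**
>
> Set $\mathcal A_u=[M]$ for every user in session. Let $A$ be the least number $2^iK\ge M$ with $i\ge0$. To *draw* is to pick each slot of $\mathcal A_u$ with probability $1/A$, and no slot with the remaining probability, independently of other draws.
>
> **While** $A>K$:
>
> 1. **Fit.** For $K$ periods, each user draws and probes. Delete from $\mathcal V$ every hypothesis whose entry is at $\rho$-distance more than $2\gamma$ from one of these answers. Sample $f$ uniformly from $\mathcal V$, and set $g_u(a)=f_{ua}$ for $a\in\mathcal A_u$.
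> 2. **Test.** In each of $K$ periods:
>    - Let $F_u$ contain the slots $a\in\mathcal A_u$ for which the experts with $a\in\mathcal L_e(u)$ hold more than a $4K/A$ fraction of the weight.
>    - Each user draws and probes. A drawn slot $a\notin F_u$ raises an *alarm* if the user leaves before the answer, or if the answer is at $\rho$-distance more than $4\gamma$ from $g_u(a)$.
>    - Multiply the weight of $e$ by $1+\min\{1,Ac_e/(2n)\}$, where $c_e$ counts the alarms $(u,a)$ with $a\in\mathcal L_e(u)$.
> 3. **Shrink.** Keep in $\mathcal A_u$ the slots that were in $F_u$ in at least $K/2$ periods. Halve $A$.
>
> Finally, probe every slot of $\mathcal A_u$ and set $g_u(a)$ to its answer. **Return** $g_u$.

Lists have size at most $K$, so $|F_u|\le A/4$. Hence $|\mathcal A_u|\le A$ holds throughout. If $\mathcal V$ becomes empty, the algorithm may act arbitrarily.

### 4.3 The Experts

An expert has $L$ layers, numbered from 0. Each layer is a sequence of at most $J$ *anchors* $(b,v)\in[M]\times\mathcal G^C$. An anchor names a slot and guesses its latent vector. The set $\mathcal E$ contains all such experts. An expert's **first list** is the set of its anchor slots.

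Its **second list** depends on the row $g$ returned by the first pass. Define, in dimension $C+1$,
$$D_a=\frac{\operatorname{diag}(1,\dots,1,g(a))}{w(g(a))},\qquad \psi_a(v)=D_a\binom v1 .$$
Let $T_j=\max(T2^{-j},\sqrt M)$. For each slot, layer $j$ keeps $\lfloor dT_j/J\rfloor+1$ matrices called *buckets*. They start at $I$ and persist across sessions.

Sessions are processed in the order in which they finish their first pass, with ties broken by user index. Each starts at layer 0.

1. Set $\Sigma=\gamma^2I$. For each anchor $(b,v)$ of the layer in order, add $\psi_b(v)\psi_b(v)^\top$ to $\Sigma$ if $\psi_b(v)\psi_b(v)^\top\not\preceq\Sigma$.
2. For each slot $a$, let $B_a=D_a\Sigma^{-1}D_a$. If $B_a\not\preceq S$ for some bucket $S$ of $a$, then *flag* $a$ and add $B_a$ to the first such bucket.
3. If at most $K$ slots are flagged, they form the second list. Otherwise go to the next layer. If no layer is left, the list is empty.

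### 4.4 The Complete Algorithm

> **Algorithm 2: One session**
>
> 1. Run Repair with the first lists to obtain $g$.
> 2. Run Repair with the second lists to obtain $g'$.
> 3. Probe up to $K$ slots with $\rho(g(a),g'(a))>6\gamma$. Let $\hat g$ equal their answers on these slots and $g$ elsewhere.
> 4. Probe a maximizer of $\hat g$. If its lower bound exceeds $\mu_u$, update the incumbent and $\mu_u$.

With idle periods as padding, a session takes a fixed number $\Pi=\tilde O(K)$ of periods.

We use the scales $\epsilon=2^{-1},\dots,2^{-\ell}$, where $\epsilon_0=2^{-\ell}$ is the least power of two above $C^2M^{1/4}\sqrt{n/T}$. If $\epsilon_0>1/2$, Theorem 1 below is trivial. Weeks are assigned to the $\ell$ scales in rotation, and a scale probes only in its own weeks. A period at scale $\epsilon$ lasts $\ell\kappa/\epsilon^2$ weeks.

Scale $\epsilon$ cuts the calendar into *cycles* of
$$W_\epsilon=\frac{\Pi\ell\kappa}{\epsilon\epsilon_0}$$
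weeks. The first $\Pi$ periods of a cycle hold a session for every enrolled user who was present throughout the previous cycle. All calls outside probes go to the incumbent.

## 5 Theoretical Bounds: Low-Rank Bandits with Drop-off

**Theorem 1.** *On every instance, the algorithm of Section 4 has*
$$R(T)=\tilde O\big(C^2M^{1/4}\sqrt{(N+M)T}\big).$$

*Proof Sketch.* For any one expert, Repair is accurate on that expert's whole list in all but $\tilde O(Cn)$ sessions. Drop-offs cannot hide errors, because an interrupted probe raises an alarm, and they cause at most $N$ false alarms. Low rank then provides an expert with a useful property: if the first pass is accurate on its anchors, every large error lies on its second list. Between them, the two passes recover the whole row. The full proof is in Appendix A.1.

**Theorem 2.** *For every integer $m\ge2$ there are $c_m>0$ and $N_m$ such that the following holds whenever $N_m\le N\le M^2$ and $T\ge M^{10}$. There is a distribution over instances of rank at most $(m+2)^3$, with entries in $[1/4,3/4]$ and one user enrolled at a time, on which every algorithm has expected regret at least*
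$$c_m\,N^{1/4-3/m}\sqrt{MT}.$$

*Proof Sketch.* A known low-rank matrix gives each user many equally good slots. A hidden rank-one term makes one of them slightly better for some users. The hidden term is generated along a tree, so a single observation says very little about its upper levels. Whenever a likelihood ratio in the tree reaches a threshold, the current user leaves. Later users in the affected part of the tree are replaced by twins whose rows lack the hidden term. Few replacements are needed, and the learner never obtains decisive evidence. The full proof is in Appendix A.2.

**Theorem 3.** *The least $\alpha$ such that, for every fixed $C$, the minimax regret is at most $(N+M)^\alpha\sqrt T\,(\log NMT)^{O_C(1)}$ for all $N,M,T$ is $\alpha=3/4$.*

*Proof.* Theorem 1 gives $\alpha=3/4$. For $\alpha<3/4$, apply Theorem 2 with $3/m<3/4-\alpha$, $N=M$ and $T=N^{10}$, and let $N$ grow. ∎

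**Remark (retries and returns).** With up to $k$ attempts per week, repeat the chosen slot and record only the first outcome. This multiplies the bound of Theorem 1 by at most $k$. Returning users are covered if $N$ counts enrollments, since duplicating rows preserves rank.

**Remark (eluder dimension).** By Theorem 2, no analysis that allows arbitrary arrivals can give $\tilde O(\sqrt{\mathrm{poly}(C)nT})$ for general low rank. We do not use the bound $(2M+N)C$ stated in [8] for the eluder dimension of the cluster model, because it fails for large $N$ and $M$. With two clusters, the model contains the zero matrix and every matrix with a single entry equal to 1. Each pair $(u,a)$ is then independent of all the others, so the eluder dimension is at least $NM$ at every scale below 1.

## 6 Conclusion and Future Work

Under adaptive enrollment and permanent drop-off, fixed rank still gives a polynomial gain over learning each user separately when $N\ge M$. For $N=M$, the exponent of $N$ falls from $1$ to $3/4$, and over all fixed ranks it falls no further.

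Our bounds do not match when $N$ and $M$ differ by a polynomial factor, and they do not determine the exponent at any particular rank. The algorithm enumerates exponentially many hypotheses and experts. The schedule in Theorem 2 uses both the matrix and the chosen slots, so it remains to be seen whether rules based only on listenership can be as costly.

## 7 Ethical Considerations

This work uses no beneficiary data. The schedule of Theorem 2 is a worst-case construction and does not describe any deployed program. Per-call regret does not measure the harm of losing a beneficiary, so a deployment should evaluate retention separately.

## A Proof of Theoretical Results

### A.1 The Upper Bound

**Theorem 1 (Restated).** *On every instance, the algorithm has regret $\tilde O(C^2M^{1/4}\sqrt{nT})$.*

**Accurate probes.** By Hoeffding's inequality [7], with probability at least $1-2T^{-2}$ every probe satisfies $|\bar y-\theta|\le r_j$ at every length $j$, where $\theta$ is the mean of its slot. Call this the *accuracy event*.

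On this event, (1) shows that each answer is within $\rho$-distance $\gamma$ of $\theta$. Each lower bound is at most $\theta$ and within distance $2\gamma$ of it. A probe has stopped once $r_j\le\gamma w(\theta)/3$, so it makes at most $\kappa/w(\theta)^2$ calls. In particular,
$$(\text{number of calls in the probe})\cdot(\mu-\theta)_+\le\kappa/\epsilon. \tag{2}$$

**A martingale bound.** Let $X_i\in[0,1]$ be adapted, with conditional means $p_i$. Conditionally, $\mathbb Ee^{X_i}\le e^{2p_i}$ and $\mathbb Ee^{-X_i}\le e^{-p_i/2}$. By Markov's inequality, each of the following holds with probability at least $1-\delta$:
$$\sum X_i\le2\sum p_i+\ln\tfrac1\delta,\qquad \sum p_i\le2\sum X_i+2\ln\tfrac1\delta. \tag{3}$$

Below, "with high probability" means on the accuracy event and outside further events of total probability $\tilde O(T^{-2})$. The exceptions contribute $\tilde O(1)$ to the regret.

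**Factorization.** Fix a scale $\epsilon$. Among the columns of $\Theta$, choose a basis of the column space of maximum volume. By Cramer's rule, every column is a combination of it with coefficients in $[-1,1]$. Rounding toward zero gives $U_u,V_a\in\mathcal G^C$ with
$$|\langle U_u,V_a\rangle-\Theta_{ua}|\le\gamma\epsilon. \tag{4}$$
On the accuracy event, the corresponding hypothesis is never deleted from $\mathcal V$.

Call an estimate of $\Theta_{ua}$ *off* if its $\rho$-distance from $\Theta_{ua}$ exceeds $3\gamma$, and *wrong* if that distance exceeds $5\gamma$.

**Lemma 1.** *For a user who completes a Fit step at level $A$, let $o$ be the number of slots of $\mathcal A_u$ on which the sampled hypothesis is off. With high probability, summing over all such users and steps,*
$$\sum\frac{Ko}{A}\le\Lambda:=\ln|\mathcal F|+(N+2)\ln T+1=\tilde O(Cn).$$

*Proof.* Consider one Fit step. Imagine that every user present at its start makes all $K$ draws, even if she later leaves. For a hypothesis $f$, let $o_u(f)$ count its off slots in $\mathcal A_u$. Put $Y_u(f)=e^{Ko_u(f)/A}$ if no draw of $u$ is such a slot, and $Y_u(f)=0$ otherwise. Given the past, these variables are independent across users and have mean at most 1.

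Let $\mathcal V'\subseteq\mathcal V$ be the surviving set and $\hat f$ the sample from it. If $k$ users start the step, then
$$\mathbb E\Big[\frac{|\mathcal V'|}{|\mathcal V|}\prod_u\big(Y_u(\hat f)+\tfrac1T\big)\Big]\le\frac1{|\mathcal V|}\sum_{f\in\mathcal V}\mathbb E\prod_u\big(Y_u(f)+\tfrac1T\big)\le\big(1+\tfrac1T\big)^k,$$
where the bracket is read as 0 if $\mathcal V'$ is empty. The values of $k$ sum to at most $T$. Hence the product of the brackets over all steps has mean at most $e$, and it is at most $eT^2$ with probability at least $1-T^{-2}$.

On the accuracy event, the ratios $|\mathcal V'|/|\mathcal V|$ multiply to at least $1/|\mathcal F|$. A completed probe deletes every hypothesis that is off at its slot. So a user who completes the step has $Y_u(\hat f)=e^{Ko/A}$. There are at most $N$ departures, and each contributes a factor of at least $1/T$. Taking logarithms proves the claim. ∎

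**Lemma 2.** *With high probability, the following holds for every expert and each of the two passes. At most $\tilde O(Cn)$ sessions complete the pass with a wrong estimate on that expert's list.*

*Proof.* An alarm requires a departure or a draw of an off slot. By Lemma 1, the conditional probabilities of drawing an off slot in Test steps sum to at most $\Lambda$. By (3), there are at most $N+2\Lambda+2\ln T\le3\Lambda$ alarms.

Fix a pass number and a level $A$, and index their Test periods by $i$. An alarm lies on the lists of at most a $4K/A$ fraction of the weight. So a period with $k$ alarms multiplies the total weight by at most $1+2Kk/n$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, every expert satisfies
$$\sum_i\min\Big\{1,\frac{Ac_{e,i}}{2n}\Big\}\le2\ln|\mathcal E|+\frac{12K\Lambda}{n}. \tag{5}$$

Fix $e$. Let $h_i$ count the users present at the start of period $i$ who have a wrong slot in $(\mathcal L_e(u)\cap\mathcal A_u)\setminus F_u$. Let $c_i'$ count those who draw such a slot. That draw raises an alarm whether or not the user stays, so $c_i'\le c_{e,i}$. Therefore
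$$X_i=1-\Big(1-\frac A{2n}\Big)^{c_i'}$$
is at most the $i$-th term of (5). Here $A<2M\le2n$. The draws are independent and $h_i\le n$, so the conditional mean of $X_i$ is at least
$$1-\Big(1-\frac1{2n}\Big)^{h_i}\ge\frac{h_i}{4n}.$$
Apply (3) with $\delta=T^{-2}/|\mathcal E|$. For all experts at once,
$$\sum_ih_i=O\big(n\ln(|\mathcal E|T)+K\Lambda\big).$$

Now suppose a pass ends with a wrong estimate at some $a\in\mathcal L_e(u)$. The slot was not probed at the end, so it was removed from $\mathcal A_u$ at some level, and its estimate has not changed since. At that level it was wrong and outside $F_u$ in more than $K/2$ periods. So at most $2\sum_ih_i/K$ sessions fail at that level.

Finally, $\ln|\mathcal E|\le LJ\ln(1+M|\mathcal G|^C)=\tilde O(CK)$, and there are $O(\log M)$ levels. ∎

The next lemma is deterministic. Its expert is chosen in hindsight, which is allowed because Lemma 2 covers all experts simultaneously.

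**Lemma 3.** *For every sequence of at most $T$ sessions with first-pass rows, there is an expert such that the following holds in all but $\sqrt M$ of them. If $g$ is not wrong anywhere on the first list, then $\rho(g(a),\Theta_{ua})\le1/4$ for every $a$ outside the second list.*

*Proof.* Adding a positive semidefinite $B\not\preceq S$ to a positive definite $S$ at least doubles the determinant. Each term added to $\Sigma$ or to a bucket has norm at most $(C+1)/(\gamma\epsilon)^2$ times the initial eigenvalue of that matrix. By the choice of $d$, each such matrix receives fewer than $d$ terms.

*Choosing the anchors.* We build the layers in order, maintaining that at most $T_j$ sessions reach layer $j$. Which sessions reach it depends only on earlier layers.

Call $a$ an *exception* for a session if $\psi_a(V_a)^\top\Sigma^{-1}\psi_a(V_a)>1$, where $\Sigma$ is computed from the anchors of the layer chosen so far. While some slot $a$ is an exception for more than $dT_j/J$ sessions reaching the layer, append the anchor $(a,V_a)$. This adds a term to $\Sigma$ in each of those sessions. There are at most $dT_j$ terms in total, so the process stops with fewer than $J$ anchors. Every slot is then an exception for at most $\lfloor dT_j/J\rfloor$ sessions.

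*Counting flags.* Each flag adds a term to a bucket, so the layer raises at most $Md(dT_j/J+1)$ flags. The number of sessions with more than $K$ flags is thus at most
$$\frac{Md^2T_j}{JK}+\frac{Md}{K}\le\frac{T_j}4+\frac{\sqrt M}4\le T_{j+1}.$$
At most $T_L=\sqrt M$ sessions pass through every layer.

*Unflagged slots.* Take any other session and the layer that supplies its list. Let $\xi=(U_u,-1)$. If $g$ is not wrong at an anchor $b$, then (1) and (4) give $|\langle\xi,\psi_b(V_b)\rangle|\le7\gamma$. Hence
$$\xi^\top\Sigma\xi\le\gamma^2(C+1)+49\gamma^2d\le50\gamma^2d .$$

Let $a$ be unflagged and put $\bar v=(V_a,1)$. The slot has more buckets than exceptions, and a session adds to at most one of them. So some bucket $S$ of $a$ has received terms only from sessions in which $a$ is not an exception. Each such term $B$ has $\bar v^\top B\bar v\le1$, so $\bar v^\top S\bar v\le C+1+d\le2d$. Since $a$ is unflagged, $B_a\preceq S$, and therefore
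$$\psi_a(V_a)^\top\Sigma^{-1}\psi_a(V_a)=\bar v^\top B_a\bar v\le2d .$$

Cauchy–Schwarz gives $|\langle\xi,\psi_a(V_a)\rangle|\le10\gamma d=0.1$. By (4), $|g(a)-\Theta_{ua}|\le0.11\,w(g(a))$. By (1), the $\rho$-distance is at most $0.22$. ∎

Let $\Delta_u=\Theta_u^*-\mu_u$. It never increases, and it is nonnegative on the accuracy event.

**Lemma 4.** *With high probability, at most $\Phi=\tilde O(Cn)$ completed sessions at scale $\epsilon$ end with $\Delta_u>\epsilon$.*

*Proof.* If $\rho(g(a),g'(a))>6\gamma$, one of the two estimates is off. By Lemma 1, all rows returned by Repair together contain at most $2M\Lambda/K$ off estimates. So at most $2M\Lambda/K^2\le\Lambda$ sessions have more than $K$ such disagreements.

Discard these sessions and the exceptions of Lemma 3. For the expert of Lemma 3, also discard the sessions counted in Lemma 2. In any remaining session, every slot satisfies $\rho(\hat g(a),\Theta_{ua})\le1/4$:

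- A slot probed in step 3 has distance at most $\gamma$.
- Any other slot on the second list has distance at most $6\gamma+5\gamma$, by comparison with $g'$.
- The remaining slots are covered by Lemma 3.

The metric $\rho$ is the usual distance after an increasing change of variable. So the mean of a maximizer of $\hat g$ is within distance $1/2$ of $\Theta_u^*$, and its lower bound is within $1/2+2\gamma<\ln2$. Since $w(\Theta_u^*)=\epsilon$, (1) gives $\Delta_u\le\epsilon$ after step 4. ∎

**Proof of Theorem 1.** Work on the events above for all scales. Let $S$ be the sum over all calls of the current value of $\Delta_u$.

A call to the incumbent has regret at most $\Delta_u$. A probe call has regret at most $\Delta+(\mu-\Theta_{ua})_+$, where $\Delta$ is the value of $\Delta_u$ at the start of the session.

A session makes at most $W_\epsilon/\ell$ probe calls. Its user was called $W_\epsilon$ times in the previous cycle, always with $\Delta_u\ge\Delta$. So the terms $\Delta$ total at most $S/\ell$ per scale. For the same reason there are at most $T/W_\epsilon$ sessions at scale $\epsilon$. Using (2), the regret is at most
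$$2S+\sum_\epsilon\frac T{W_\epsilon}\cdot\frac{\Pi\kappa}{\epsilon}=2S+\epsilon_0T .$$

Fix a scale and consider the cycles in which a given user is called with $\Delta_u>\epsilon$. Except for the first two and the last, each contains a completed session counted in Lemma 4. So at most $(3N+\Phi)W_\epsilon$ calls have $\Delta_u>\epsilon$. Since $\Delta_u\le\epsilon_0+\sum_\epsilon\epsilon\,\mathbf 1[\Delta_u>\epsilon]$,
$$S\le\epsilon_0T+\frac{\ell^2\Pi\kappa(3N+\Phi)}{\epsilon_0}.$$

We have $\Pi=\tilde O(C\sqrt M)$, $\kappa=\tilde O(C^2)$ and $\Phi=\tilde O(Cn)$. The regret is therefore $\tilde O(\epsilon_0T+C^4n\sqrt M/\epsilon_0)$, and the choice of $\epsilon_0$ gives the theorem. ∎

### A.2 The Lower Bound

**Theorem 2 (Restated).** *For $m\ge2$, $N_m\le N\le M^2$ and $T\ge M^{10}$, some distribution over instances of rank at most $(m+2)^3$, with entries in $[1/4,3/4]$ and one user enrolled at a time, forces expected regret at least $c_mN^{1/4-3/m}\sqrt{MT}$.*

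*Proof.* Symbols other than $N,M,T,\Theta$ are local to this proof. Let $q$ be the largest integer with $4q^{m^2}(mq^2)^m\le\sqrt N$. For a small constant $\delta=\delta(m)$, put
$$X=\{0,\dots,q-1\}^m,\qquad k=q^m,\qquad P=k^m,\qquad t=\Big\lfloor\frac{M}{P(mq^2)^m}\Big\rfloor\ge4,$$
$$Q=\frac{\delta P^2t}{k},\qquad \epsilon=\sqrt{\frac QT},\qquad \beta=\frac1{4m^3q^4},\qquad \lambda=2^{m+1}mq^2,\qquad \alpha=\tfrac14(4\lambda)^{-m}.$$
For large $N$ we have $1\le Q\le M^2$. Also $\alpha^{-4}\beta^{-2}=O_m(q^{8m+8})=O_m(M^3)$. So $T\ge M^{10}$ implies
$$\epsilon\le\frac{\alpha^2\beta}{24Q}. \tag{6}$$

**Step 1: users and slots.** A *position* is a tuple $x=(x_1,\dots,x_m)\in X^m$. Each of the $P$ positions has $P$ pairs of users and one spare user. This takes at most $3P^2\le N$ users. The others duplicate existing rows and never enroll.

A slot is a triple $(y,\eta,b)$ with $y\in X^m$, $\eta\in\{0,\dots,mq^2-1\}^m$ and $b\in[t]$. Pad to $M$ slots with triples that have $\eta_1=mq^2$. For a user at position $x$, define
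$$G_{ua}=\sum_{j=1}^m\big(\eta_j-\|x_j-y_j\|^2\big)^2\in\{0,1,\dots,m^3q^4\}.$$
Call the slot *eligible* if $G_{ua}=0$. Each position has exactly $Pt$ eligible slots, one for each $(y,b)$.

Each expression inside a square is a matrix of rank at most $m+2$. Hence $G$ has rank at most $m\binom{m+3}2$.

**Step 2: the hidden tree.** Give each pair $(x,y)\in X^2$ the *color* $(y-x,\langle x,y-x\rangle)$. All colors lie in
$$\mathcal H=\{-q,\dots,q-1\}^m\times\{-mq^2,\dots,mq^2-1\},$$
which has size $B=\lambda k$. A color and $x$ determine $y$, so at most $k$ pairs share a color.

A *node* of depth $j\le m$ is a sequence of $j$ pairs. Its children are its extensions by one pair. A node $v$ of depth $m$ has $t$ *leaves* $(v,b)$. Leaves correspond exactly to the pairs (position, eligible slot).

Independently, draw a uniform color $h_v\in\mathcal H$ for each node of depth below $m$, and a uniform $b_v\in[t]$ for each node of depth $m$. The root is *live*. A child of a live node $v$ is live if its last pair has color $h_v$. A leaf $(v,b)$ is live if $v$ is live and $b=b_v$. Each position has at most one live leaf, and each leaf is live with probability $1/(B^mt)$.

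Let $\mathcal S$ and $\mathcal T$ be the sets of positions and slots of live leaves. In each pair of users, an independent fair coin gives one member $\sigma_u=1$ and the other $\sigma_u=0$. Spare users have $\sigma_u=0$. With $x(u)$ the position of $u$, define
$$\Theta_{ua}=\tfrac12-\beta G_{ua}+\epsilon\,\sigma_u\mathbf 1[x(u)\in\mathcal S]\,\mathbf 1[a\in\mathcal T].$$
The last term, the *bonus*, has rank at most one. So $\Theta$ has rank at most $m\binom{m+3}2+2\le(m+2)^3$, and its entries lie in $[1/4,3/4]$.

*Claim: if $x\in\mathcal S$ and $a=(y,\eta,b)\in\mathcal T$ is eligible for $x$, then the leaf $(x,a)$ is live.*

Let the live leaves witnessing $x\in\mathcal S$ and $a\in\mathcal T$ have pairs $(x_j,y_j')$ and $(x_j',y_j)$. Suppose these sequences agree before index $j$. Their $j$-th pairs then have the same color $(z,c)$. Eligibility gives
$$\|y_j-x_j\|^2=\eta_j=\|y_j-x_j'\|^2=\|z\|^2 .$$
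Moreover,
$$\langle y_j-x_j,z\rangle=\langle x_j'+z,z\rangle-\langle x_j,z\rangle=\|z\|^2 .$$
Hence $y_j-x_j=z$, so $y_j=y_j'$ and $x_j=x_j'$. By induction the two sequences coincide, which proves the claim.

**Step 3: the schedule.** The schedule keeps scores computed from the observed history. Each leaf score $Z_\omega$ starts at 1. For a node of depth $m$, put $Z_v=\frac1t\sum_bZ_{(v,b)}$. For a node $v$ of smaller depth and a color $h$, the *branch* $(v,h)$ consists of the children of $v$ whose last pair has color $h$. Put
$$Z_{v,h}=\prod_{v'\in(v,h)}Z_{v'},\qquad Z_v=\frac1B\sum_{h\in\mathcal H}Z_{v,h},$$
with empty products equal to 1.

A leaf *closes* when its score reaches $t$. A node or branch closes when its score leaves $(1/2,2)$. A leaf is *open* if neither it nor anything above it has closed, and its position is not exhausted in the sense defined below. A call on an open leaf multiplies that leaf's score by $1+2\epsilon$ if answered and by $1-2\epsilon$ otherwise. Other calls change no score. In particular, closed scores stay fixed.

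Positions are served in a fixed order, each for $T_0=\lfloor T/P\rfloor$ weeks, by the following rules.

- When a user is needed, take an unused pair at the current position. Enroll its member with $\sigma_u=1$ if the position has an open live leaf, and the other member otherwise.
- Drop the current user when a call closes anything, or when the position's weeks end.
- If a user is needed and no pair is left, the position is *exhausted*. Its spare user serves all its remaining weeks.

By the claim, a call to an eligible slot has mean $1/2+\epsilon$ exactly when its leaf is open and live. Otherwise its mean is $1/2$.

Let $D$ count the calls at which the current position has an open live leaf and the learner calls a different slot. Let $I$ count the calls to ineligible slots. Write $\mathbb P$ for the law of the whole process and $R$ for the expected regret. Since $\epsilon\le\beta/2$,
$$R\ge\epsilon\,\mathbb ED,\qquad R\ge\tfrac\beta2\,\mathbb EI. \tag{7}$$

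**Step 4: likelihood ratios.** Let $\bar{\mathbb P}$ be the law obtained by deleting the bonus on ineligible slots. Let $\mathbb P_0$ be the law obtained by deleting it everywhere. The schedule's rule is the same in all three.

Each pair of users is used once. So, given the tree and the observed past, the identity of the enrolled member is a fresh fair coin. Given the tree, the likelihood ratio of the observed history under $\bar{\mathbb P}$ against $\mathbb P_0$ is therefore $\prod_{\omega\text{ live}}Z_\omega$. Under $\mathbb P_0$, the observed history is independent of the tree.

Let $\omega$ be a leaf below the nodes $v_0,\dots,v_m$, joined by colors $h_0,\dots,h_{m-1}$. Condition on $\omega$ being live and average over the rest of the tree. The likelihood ratio becomes
$$Z_\omega\prod_{j=0}^{m-1}\frac{Z_{v_j,h_j}}{Z_{v_{j+1}}}.$$
Call $\omega$ *plausible* if it is open and $Z_\omega\ge1/2$. For a plausible leaf this ratio is at least $4^{-m}/2$.

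Let $n_\tau$ be the number of plausible leaves at the current position just before call $\tau$. The learner calls at most one of them, so
$$\bar{\mathbb E}D\ge\frac{4^{-m}}{2B^mt}\sum_{\tau=1}^{PT_0}(\mathbb E_0n_\tau-1). \tag{8}$$

**Step 5: most leaves stay plausible.** All expectations in this step are under $\mathbb P_0$. A call updates at most one leaf, and every score is affine in that leaf's score. Hence all scores are martingales.

Let $\varphi(z)=z-1-\ln z$. An update raises the conditional mean of $\varphi(Z_\omega)$ by $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. Thus, at every time and for every position $x$,
$$\mathbb E_0\sum_{\omega\text{ at }x}\varphi(Z_\omega)\le4\epsilon^2T_0\le\frac{4Q}P=\frac{4\delta Pt}{k}. \tag{9}$$
In particular, the expected fraction of leaves at $x$ with score below $1/2$ is $O(\delta)$.

Leaf scores never exceed $2t$, and $(z-1)^2\le2\max(1,z)\varphi(z)$. Summing (9) over positions, the final scores satisfy
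$$\sum_\omega\mathbb E_0(Z_\omega-1)^2\le16tQ. \tag{10}$$

Let $\nu_j$ be the corresponding sum over nodes of depth $j$, and $\nu_j'$ the sum over their branches. Each such sum equals the expected total of the squared increments. A call changes scores along a single path. Along it:

- the increment of a depth-$m$ node is $1/t$ times that of its leaf;
- the increment of a branch is at most 4 times that of its child in absolute value, because both scores lie in $(1/2,2)$ before the call;
- the increment of any other node is $1/B$ times that of its branch.

Hence $\nu_m\le16Q/t$, $\nu_j'\le16\nu_{j+1}$ and $\nu_j=\nu_j'/B^2\le\nu_{j+1}/k^2$. Since $Q/t=\delta k^{2m-1}$,
$$\nu_j\le16\delta k^{2j-1},\qquad \nu_j'\le256\delta k^{2j+1}.$$

In expectation, at most $4\nu_j$ nodes of depth $j$ close, and at most $4\nu_j'$ of their branches close. Such a node lies above a $k^{-2j}$ fraction of the leaves, and such a branch above at most a $k^{-2j-1}$ fraction. So the expected fraction of leaves below a closed node or branch is $O(m\delta)$.

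By (10), the expected number of closed leaves is at most $16tQ/(t-1)^2=O(\delta P^2)$, out of $P^2t$. The expected number of closings of all kinds is $O(m\delta P^2)$. Exhausting a position takes $P$ closings, so the expected fraction of exhausted positions is $O(m\delta)$.

Every position is served equally long. Averaged over $\tau$, we therefore have $\mathbb E_0n_\tau\ge(1-O(m\delta))Pt$. Fix $\delta$ so that this average is at least $3Pt/4$. Since $Pt\ge4$ and $B^m=\lambda^mP$, (8) gives
$$\bar{\mathbb E}D\ge\alpha PT_0. \tag{11}$$

**Step 6: restoring the bonus.** If $R\ge\epsilon T$, then (12) below already holds. Otherwise (7) gives $\mathbb EI\le2\epsilon T/\beta$.

The laws $\mathbb P$ and $\bar{\mathbb P}$, including the hidden variables, differ only in the outcomes of ineligible calls. Each such call contributes at most $6\epsilon^2$ to the relative entropy, because all means lie in $[1/4,3/4]$. By the chain rule and (6),
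$$\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})\le\frac{12\epsilon^3T}{\beta}=\frac{12Q\epsilon}{\beta}\le\frac{\alpha^2}2 .$$
By Pinsker's inequality [7], the total variation distance is at most $\alpha/2$. Since $0\le D\le PT_0$, (11) gives $\mathbb ED\ge\alpha PT_0/2\ge\alpha T/4$. By (7),
$$R\ge\frac\alpha4\sqrt{QT}. \tag{12}$$

Up to factors depending only on $m$, we have $\sqrt N\asymp q^{m^2+2m}$, $Q\asymp M\sqrt N\,q^{-5m}$ and $\alpha\asymp q^{-2m}$. Also $q^m\le N^{1/(2m+4)}$. Therefore
$$R\ge c_m\,q^{-9m/2}\sqrt{M\sqrt N\,T}\ \ge\ c_m\,N^{1/4-3/m}\sqrt{MT}. \qquad∎$$
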